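# Evolvability of Real Functions Beyond Convex Loss

Claude

*Autonomous unpublished manuscript*

P. Valiant showed that fixed-degree polynomials are evolvable under all convex losses, using a mutator that simulates the ellipsoid method. He conjectured that the memoryless *wide-scale random noise* mutator, which he analyzed for quadratic loss, works for every exponent $c>0$. We prove that this mutator evolves polynomials, over all distributions, when an error $\mathbf e$ is charged $\|\mathbf e\|^c$, however small $c>0$ is. More generally, it succeeds under every loss that has a Lipschitz power and grows at least like a power along rays, a class containing the convex losses. The proof turns the sampling error of selection into a resource.

We also treat the quasi-norms $\|\mathbf e\|_c$ with $0<c<1$. Here the mutator reaches loss $\epsilon$ in polynomial time for all distributions. The guarantee extends to every later generation if $c>2/3$ or the distribution is well conditioned.

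**Key Words and Phrases:** Evolvability, non-convex optimization, random search

## 1. INTRODUCTION

Darwin's explanation of adaptation relies on two crude mechanisms. Variation is blind, and selection depends on the luck of a single lifetime. Computational accounts of evolution tend to refine both. They let the mutator run a sophisticated algorithm, and they make lifetimes so long that luck disappears. This article shows that, for a broad family of non-convex problems, neither refinement is needed.

### 1.1. The Evolvability Model

In the model of L. Valiant [2009], a genome encodes a function, and a mutator proposes variants of it. Each variant is scored by its average loss against an unknown target on a random sample of inputs. Selection prefers variants that score noticeably better than the parent, and otherwise accepts one that scores about the same. A class is evolvable if this process approaches every target in the class with polynomial resources. P. Valiant [2014] extended the model to functions from $\mathbb R^n$ to $\mathbb R^m$, and we work in his setting.

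### 1.2. Results

P. Valiant [2014] proved two distribution-free theorems about fixed-degree polynomials. His Theorem 4.5 covers all convex losses. It builds on the simulations of Feldman [2008, 2009], and stores a run of the ellipsoid method in the genome. His Theorem 3.3 uses only wide-scale random noise, which adds a random vector of random magnitude to the coefficients, but it is limited to quadratic loss. He conjectured that this simple mutator works for every exponent $c>0$, including the non-convex range $c<1$.

Lee and Valiant [2016, Cor. 1.4] later proved evolvability under $|\mathbf e|^c$ for all $c>0$, again by simulating a cutting-plane algorithm. Simple mutators have been analyzed for quadratic loss with sparse targets [Angelino and Kanade 2014] and for twice-differentiable Bregman losses [Nock and Nielsen 2017].

Theorem 3.2 shows that wide-scale random noise does the work of both simulations. It applies over all distributions and from any initial genome, and it covers:

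- all polynomially bounded convex losses;
- the powers $\|\mathbf e\|^c$ of norms, for **every** $c>0$;
- Lipschitz star-convex losses and all their fixed roots;
- losses that are not star-convex, such as $\ln(1+|\mathbf e|^2)$ and $|\mathbf e|^2/(1+|\mathbf e|^2)$.

This proves the conjecture when $c$ is read as a power, as Lee and Valiant read it. The conjecture can also be read as concerning $\|\mathbf e\|_c=(\sum_i|e_i|^c)^{1/c}$. Theorem 3.2 covers that reading when $c\ge1$ or $m=1$.

For $c<1$, Theorem 4.1 shows that loss $\epsilon$ is reached in polynomial time under every distribution. It also gives the guarantee at each later generation when $c>2/3$ or the distribution is well conditioned. We leave one case open: the guarantee at later generations for $\|\mathbf e\|_c$ with $c\le 2/3$, $m\ge2$, and an ill-conditioned distribution.

### 1.3. Related Issues

With one child per generation, selection is a noisy form of threshold accepting [Dueck and Scheuer 1990]. P. Valiant observed in simulations that accepting worse children matters, and drew a parallel with simulated annealing. The idea that sampling error can play the role of temperature appears in Ball et al. [2003], and Sudholt [2018] gives a discrete problem on which noise provably helps. Analyses of noisy random search often assume identically distributed additive noise [Zhou and Jiang 2026]. Our noise is determined by the unknown distribution and the current genome. It may be lattice-valued, or absent.

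Our growth condition is a form of the weak quasi-convexity of Hardt et al. [2018]. As is customary under such conditions, we measure progress by squared distance to the optimum. The work lies in showing that threshold selection reduces this distance.

## 2. DEFINITIONS AND COMMON FRAMEWORK

### 2.1. Motivation: Noise and Narrow Valleys

We first describe the argument informally. Under the loss $|\mathbf e|^c$ with small $c$, a genome that is exactly right on some inputs lies in a narrow valley. A step of length $\sigma$ loses about $\sigma^c$ on the walls and gains only about $\sigma$ along the floor.

However, an unfit genome of this kind is right on some inputs and wrong on others, so its score on $s$ examples fluctuates. We make mutations so small that these fluctuations hide the walls. Selection still acts through near-ties. Two independent scores from a distribution of width $1/\sqrt s$ fall within $t$ of each other with probability at least about $t\sqrt s$, whatever the shape of that distribution. In a near-tie, a slight move toward the target decides the outcome.

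### 2.2. Definitions

Fix constants $d,r\ge1$. Write $h_w:\mathbb R^n\to\mathbb R^m$ for the polynomial of degree at most $d$ with coefficient vector $w\in\mathbb R^k$, where $k=m\binom{n+d}{n}\ge2$. The target $f=h_{w^*}$ has coefficients in $[-r,r]$. Inputs come from a distribution $D$ on the ball of radius $r$.

Genomes range over the closed ball $W$ of radius $r\sqrt k+1$ about zero, and we treat their entries as real numbers. A *polynomial* bound is polynomial in $n,m,1/\epsilon$. We write $|\cdot|$ for the Euclidean norm, $B(w,\rho)$ for a closed ball in $\mathbb R^k$, and $V_\rho$ for its volume.

A loss is a measurable function $L\ge0$ with $L(\mathbf y,\mathbf y)=0$. For a sample $S$ of $s$ independent inputs, put
$$L_x(w)=L(f(x),h_w(x)),\qquad F(w)=\mathbf E_{x\sim D}L_x(w),\qquad F_S(w)=\frac1s\sum_{x\in S}L_x(w).$$

The next three definitions follow P. Valiant [2014, Defs. 3.1, 3.2, 2.5, 2.6], with the bound on genomes enforced explicitly.

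*Definition 2.1.* *Wide-scale random noise* with scales $[\ell,u]$ draws $\ln\sigma$ uniformly from $[\ln\ell,\ln u]$ and $\zeta$ uniformly from the unit ball. Given $w$, it returns $w+\sigma\zeta$ if this lies in $W$, and $w$ otherwise.

*Definition 2.2.* In one *generation*, the parent has $p$ independent children. The parent and each child different from it are scored by $F_S$, each on its own fresh sample $S$. A child is *beneficial* if its score is at least $t$ below the parent's. It is *neutral* if the two scores differ by less than $t$, or if it is a copy of the parent. The next genome is a uniformly random beneficial child; failing that, a uniformly random neutral child; failing that, the parent.

*Definition 2.3.* The mutator *evolves* the class over a set of distributions if there are parameters, with $p,s,1/t,1/\ell,g$ polynomially bounded, such that
$$\Pr[F(w_{g'})\le\epsilon]\ge1-\epsilon$$
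for every target, every $D$ in the set, every initial genome $w_0\in W$, and every $g'\ge g$.

### 2.3. Tame Landscapes

From now on we translate coordinates so that $w^*=0$. Let $N\ge\max(k,p,1/\epsilon)$ be a polynomially bounded integer with $B(0,1)\subseteq W\subseteq B(0,N)$. Both theorems rest on the following properties.

*Definition 2.4.* The landscape is *tame*, with constants $0<\alpha\le\gamma\le1$ and $\tau$, if the following hold on $W$ for all $N$ above some polynomial.

- **(T1)** $L_x\le N$ and $|L_x(y)-L_x(y')|\le N|y-y'|^\alpha$. If $L_x(y)\ge\epsilon/8$, then also $|L_x(y)-L_x(y')|\le N|y-y'|^\gamma$.
- **(T2)** $L_x(\lambda y)\le\lambda^{1/N}L_x(y)$ for $0\le\lambda\le1$.
- **(T3)** For each sample $S$, all but an $N^{-2}$ fraction of directions are *generic* in the following sense. Let $J\subseteq W$ be an open segment in that direction, with length $|J|$ and an endpoint $y_0$. Suppose that $F_S<F_S(y_0)$ on $J$, and that $L_x(y_0)\ge\epsilon/8$ for all $x\in S$. Then all $y\in J$ close enough to $y_0$ satisfy
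$$F_S(y_0)-F_S(y)\le (Ns)^\tau|J|^{\gamma-1}|y-y_0|.$$

By (T2), for $0<\eta\le1$ and arguments in $W$,
$$F_S((1-\eta)y)\le\Big(1-\frac\eta N\Big)F_S(y),\qquad F_S((1+\eta)y)\ge\Big(1+\frac\eta{2N}\Big)F_S(y).\tag{1}$$

We use the parameters
$$s=N^{A},\qquad u=N^{-A'},\qquad t=u/N^6,\qquad \ell=(t/N^2)^{1/\gamma}.$$
The integer constant $A$ is large in terms of $\alpha,\gamma,\tau$. The integer constant $A'$ is then large in terms of $A$. Finally, $N$ exceeds a constant depending on both. With $\Lambda=\ln(u/\ell)$, we may thus assume
$$\Lambda\le N,\qquad \sqrt s\ge4N^2,\qquad t+Nu^\alpha\le\frac{\epsilon}{8s},\qquad N\ell^\gamma<t.\tag{2}$$
The symbols $\lesssim$ and $\gtrsim$ hide factors $N^{O(1)}$ whose exponents **do not depend on $A$ or $A'$**.

The step $z=\sigma\zeta$ has density $q(z)=\chi(|z|)/V_{|z|}$ on $B(0,u)$, where
$$\chi(\rho)=\mathbf E_\sigma\big[(\rho/\sigma)^k1_{\rho\le\sigma}\big]=\frac{\min(1,\rho/\ell)^k-(\rho/u)^k}{k\Lambda}.$$
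The density $q$ is radially nonincreasing, and constant on $B(0,\ell)$. The formula also gives
$$\chi(\rho)\ge\frac{1-\rho/u}{k\Lambda}\quad(\ell\le\rho\le u),\qquad \chi(\rho)\le4\chi(\rho')\quad(\rho\le\rho'\le 3u/4).\tag{3}$$

Let $U_\rho$ be the uniform density on $B(0,\rho)$. The convolution $U_\rho*U_\rho$ is a radially nonincreasing probability density bounded by $1/V_\rho$. Hence
$$(U_\rho*U_\rho)(z)\le 1_{|z|\le2\rho}\big/V_{\max(|z|,\rho)}.\tag{4}$$

For $w\in W$ and $\rho\le u$, the set $W$ contains at least a third of $B(w,\rho)$. Indeed, it contains every point of that ball displaced by at least $\rho^2$ toward the center of $W$. These points form a fraction at least $1/2-\rho\sqrt k$ of the ball.

We next describe one generation from a parent $w$. For independent samples $S,S'$, define
$$K_-=\{y\in W:F_{S'}(y)\le F_S(w)-t\},\qquad K_+=\{y\in W:F_{S'}(y)<F_S(w)+t\}.$$
By (T2), both sets are *star-shaped*: $\lambda K_\pm\subseteq K_\pm$ for $0\le\lambda\le1$.

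Condition on the parent's sample $S$. A given child is selected with some probability $\pi_B$ if it is beneficial, and $\pi_N$ if it is neutral. We have $\pi_B\ge1/p$ and
$$\pi_N\le\Pr[\text{no other child is beneficial}]\le\pi_B.$$
Thus $\pi_-=p(\pi_B-\pi_N)$ and $\pi_+=p\pi_N$ are nonnegative, and $1\le\pi_-+\pi_+\le p$. For a quantity $G$ that depends on a set $K$, and possibly on $S'$, write
$$\langle G\rangle_w=\mathbf E_{S,S'}\big[\pi_-G(K_-)+\pi_+G(K_+)\big].$$
Apart from an atom at $w$, the next genome has density $q(y-w)\langle1_K(y)\rangle_w$. We write $\mathcal MG(w)$ for the expected value of a function $G$ at the next genome.

## 3. A DIRECT APPROACH TO NON-CONVEX LOSS

Let $Y\subseteq\mathbb R^m$ be a ball about zero, of polynomial radius, that contains all outputs of all genomes.

*Definition 3.1.* A loss is *$(\kappa,b)$-admissible* if, for each $\mathbf y\in Y$, the function $L(\mathbf y,\cdot)^\kappa$ is $b$-Lipschitz on $Y$, and
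$$L(\mathbf y,\mathbf y+\lambda\mathbf e)\le\lambda^{1/b}L(\mathbf y,\mathbf y+\mathbf e)\qquad(0\le\lambda\le1,\ \ \mathbf y+\mathbf e\in Y).$$

A loss that is convex in its second argument and polynomially bounded on $2Y$ has a polynomial Lipschitz constant on $Y$. It is therefore admissible with $\kappa=1$ and polynomial $b$. So is any star-convex loss with a polynomial Lipschitz constant.

For $c<1$, the $c$th power of any such loss is admissible with $\kappa=1/c$. This covers $\|\mathbf e\|^c$ for every norm that is polynomially bounded on the Euclidean unit ball. Finally, $\ln(1+|\mathbf e|^2)$ and $|\mathbf e|^2/(1+|\mathbf e|^2)$ are admissible, because they are Lipschitz and satisfy $d\ln L/d\ln|\mathbf e|\ge2/(1+|\mathbf e|^2)$.

**THEOREM 3.2.** *Fix a constant $\kappa\ge1$ and a polynomial $b$. With one child per generation and a single choice of parameters, wide-scale random noise evolves the polynomials of degree at most $d$ with coefficients in $[-r,r]$, over all distributions on the ball of radius $r$, under every $(\kappa,b)$-admissible loss.*

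*For any polynomial pool size $p$, there are parameters and a polynomial $g_0$ such that a uniformly random one of any $g_0$ consecutive generations has $F\le\epsilon$ with probability at least $1-\epsilon/2$.*

The lemmas below hold for every tame landscape. We split the expected change in $|w|^2$ into a *cost*, due to diffusion, and a *gain*, due to selection. We then show that at an unfit genome the cost is repaid either at once or in the following generation.

Fix $w\in W$ and a star-shaped $K\subseteq W$. For a unit vector $v$, let $R(v)=\sup\{\lambda\ge0:\lambda v\in K\}$, with $\sup\emptyset=0$. Define a measure on the boundary of $K$ by
$$\nu_K(E)=\int_{|v|=1}R(v)^k\,1_E(R(v)v)\,dv,$$
where $dv$ is surface measure. Put
$$P_\rho=\frac{\operatorname{vol}(K\cap B(w,\rho))}{V_\rho},\qquad Q_\rho=\frac{\nu_K(B(w,\rho))}{V_\rho},\qquad \omega(\rho)=2\rho\chi(\rho),$$
$$C_K=\int_0^u\omega P_\rho\,d\rho,\qquad \Gamma_K=\int_0^u\omega Q_\rho\,d\rho,\qquad H_K=\int_0^u\omega\rho^{-\gamma}P_\rho\,d\rho.$$
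Note that $C_K\le u^2$ and $C_K\le u^\gamma H_K$. The cost is $C(w)=\langle C_K\rangle_w$, and the gain is $\Gamma(w)=\langle\Gamma_K\rangle_w\ge0$.

For use in Section 4, we allow a weight with a parameter $\delta\ge0$:
$$\theta(y)=\min\big(1,e^{N(|y|^2-\delta^2)}\big),\qquad \Phi(y)=\int_0^{|y|^2}\min\big(1,e^{N(\xi-\delta^2)}\big)\,d\xi.$$
Theorem 3.2 needs only $\delta=0$, for which $\theta=1$ and $\Phi(y)=|y|^2$.

**LEMMA 3.3.** *For every $w\in W$,*
$$\mathcal M\Phi(w)-\Phi(w)\le\theta(w)\big(6N^3C(w)-\Gamma(w)/2\big).$$

PROOF. Fix $K$ and $\sigma$. Let $B=B(w,\sigma)$ and
$$\psi(y)=(\sigma^2-|y-w|^2)_+=\int_0^\sigma2\rho\,1_{B(w,\rho)}(y)\,d\rho.$$
Since $\Phi$ is a convex function of $|y|^2$,
$$\Phi(y)-\Phi(w)\le\theta(y)(|y|^2-|w|^2)\le2\theta(y)\,y\cdot(y-w).$$
On $W$ we have $y\cdot\nabla\theta\le2N^3\theta$. So along a ray $y=\lambda v$, almost everywhere in $W$,
$$\frac{d}{d\lambda}\big[\lambda^k\theta\psi\big]\le\lambda^{k-1}\big[(k+2N^3)\theta\psi-2\theta\,y\cdot(y-w)1_B\big].$$
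Integrating over $0\le\lambda\le R(v)$ and then over $v$ gives
$$\int_{K\cap B}(\Phi(y)-\Phi(w))\,dy\le3N^3\int_K\theta\psi\,dy-\int\theta\psi\,d\nu_K.$$
On $B\cap W$, the weight $\theta$ is within a factor $e^{2N^2u}\le2$ of $\theta(w)$. Dividing by $V_\sigma$ and averaging over $\sigma$ turns $\int_K\psi\,dy$ into $C_K$, and $\int\psi\,d\nu_K$ into $\Gamma_K$. Now apply $\langle\cdot\rangle_w$. □

To bound the gain from below, we count points whose fate is decided by a small radial move. Call $y\in W$ *$\eta$-critical* for $K$ if $(1-\eta)y\in K$ and $(1+\eta)y\notin K$.

**LEMMA 3.4.** *For $0<\eta\le1/(4k)$, the $\eta$-critical points in $B(w,\rho)$ have volume at most $4\eta\,\nu_K(B(w,\rho+\eta N))$.*

PROOF. If $\lambda v$ is such a point, then $R(v)/(1+\eta)\le\lambda\le R(v)/(1-\eta)$, and $R(v)v\in B(w,\rho+\eta N)$. The integral of $\lambda^{k-1}$ over this interval is at most $2\eta(1-\eta)^{-k-1}R(v)^k\le4\eta R(v)^k$. Integrate over $v$. □

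We use the following terms at a parent $w$.

- The parent is *unfit* if $F(w)>\epsilon$.
- The child's sample $S'$ is *clean* if $L_x(w)>\epsilon/4$ for all $x\in S'$.
- A set $K$ is *roomy* if $P_\rho\ge1/3$ for some $\rho\in[u/2,u]$.
- A set $K=K_\pm$ is *regular* if $S'$ is clean and $K$ is not roomy. Otherwise it is *irregular*.

The next lemma shows that sampling error hides the valleys.

**LEMMA 3.5.** *Let $w$ be unfit. With probability at least $\Pr[S'\text{ is not clean}]/(8N^2)$, both $K_-$ and $K_+$ contain $W\cap B(w,u)$. Consequently $\langle1_{\rm irregular}\rangle_w\lesssim\langle1_{\rm roomy}\rangle_w$.*

PROOF. Write $S=(x_j)$, $S'=(x'_j)$, and $X_j=L_{x_j}(w)-L_{x'_j}(w)$. Since $F(w)>\epsilon$ and $L_x\le N$, we have $\Pr[L_x(w)\ge\epsilon/2]\ge1/(2N^2)$. Considering the first $j$ with $L_{x'_j}(w)\le\epsilon/4$ shows that
$$\Pr\big[\max_j|X_j|\ge\epsilon/4\big]\ge\Pr[S'\text{ is not clean}]/(2N^2).$$

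We now use Lévy's symmetrization argument. Given the values $|X_j|$, the signs are independent and fair. With probability at least $1/4$, the largest term is positive and the others have nonnegative sum. In that case $F_S(w)-F_{S'}(w)\ge\epsilon/(4s)$, and (T1) and (2) give $W\cap B(w,u)\subseteq K_-\subseteq K_+$.

Both sets are then roomy. The last assertion follows from $1\le\pi_-+\pi_+\le p$. □

A roomy set may give no immediate gain. It does, however, spread out the next genome, and this forces near-ties in the following generation.

**LEMMA 3.6.** *If $w$ is unfit, then $\mathcal M\Gamma(w)\gtrsim\sqrt s\,u^2\langle1_{\rm irregular}\rangle_w$.*

PROOF. By Lemma 3.5, it suffices to show that every roomy $K$ satisfies
$$\int_K\Gamma(y)q(y-w)\,dy\gtrsim\sqrt s\,u^2.$$
Choose $\rho\in[u/2,u]$ with $P_\rho\ge1/3$. Put $\rho_1=u/(12k)$ and $E=K\cap B(w,\rho-\rho_1)$. The removed shell has volume at most $V_\rho/6$, so $\operatorname{vol}E\ge V_\rho/6$. By (3),
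$$q(y-w)\ge\frac1{12k^2\Lambda V_\rho}\qquad(y\in E).\tag{5}$$

*Near-ties are frequent.* For $y\in E$ we have $|F(y)-F(w)|\le N/\sqrt s$. Also $\operatorname{Var}F_S(y)\le N^2/(4s)$. By Chebyshev's inequality, $F_S(y)$ lies within $2N/\sqrt s$ of $F(w)$ with probability at least $3/4$. By (2), all values in this range are at least $\epsilon/2$.

Partition the range into $n_0\le5N/(t\sqrt s)$ intervals $I_j$ of length at most $t$. Set
$$G_j(y)=1_E(y)\Pr_S[F_S(y)\in I_j],$$
so that $\sum_j\int G_j\ge V_\rho/8$. Let $U=U_{\rho_1}$. Each $G_j*U$ is supported in $B(w,\rho)$, so the Cauchy–Schwarz inequality gives
$$\sum_j\iint G_j(y)G_j(y')(U*U)(y'-y)\,dy\,dy'=\sum_j\|G_j*U\|_2^2\ge\frac{V_\rho}{64n_0}.\tag{6}$$

*Near-ties are critical.* Put $\eta=10N^2t$, so that $\eta N\le\rho_1/k$. Consider a generation with parent $y\in E$ and fresh samples $S,S'$. Let $K'$ be either of its two sets.

Suppose that $y'\in E$, and that $F_S(y)$ and $F_{S'}(y')$ lie in the same $I_j$. Then $F_{S'}(y')$ is within $2t$ of the threshold defining $K'$. By (1), scaling $y'$ by $1-\eta$ lowers its score by more than $2t$. Scaling by $1+\eta$ either leaves $W$ or raises the score by more than $2t$. Hence $y'$ is $\eta$-critical for $K'$.

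*Critical points give gain.* By (4) and $(1+1/k)^k\le3$,
$$(U*U)(z)\le\frac{3k}{\rho_1}\int_{\rho_1}^{3\rho_1}U_{\rho'}(z)\,d\rho'.$$
Indeed, for $|z|\le2\rho_1$ the radii between $\max(|z|,\rho_1)$ and $(1+1/k)\max(|z|,\rho_1)$ already suffice. Applying Lemma 3.4 and (3), with center $y$ and set $K'$, we get
$$\int_{y'\text{ critical}}(U*U)(y'-y)\,dy'\le\frac{36k\eta}{\rho_1}\int_{\rho_1}^{4\rho_1}Q_{\rho'}\,d\rho'\le\frac{72k^2\Lambda\eta}{\rho_1^2}\,\Gamma_{K'}.$$

Average over $S,S'$, use $\pi_-+\pi_+\ge1$, and integrate over $y\in E$. With (6), this yields
$$\int_E\Gamma(y)\,dy\ge\frac{\rho_1^2}{72k^2\Lambda\eta}\cdot\frac{V_\rho\,t\sqrt s}{320N}\gtrsim V_\rho\sqrt s\,u^2.$$
Combining this with (5) finishes the proof. □

Regular sets give an immediate gain, by isoperimetry. Recall that a *hit-and-run* step in a convex body picks a uniformly random direction and moves to a uniform point of the chord in that direction. Lovász and Vempala [2006, Thm. 4.2] prove that its conductance is $\Omega(1/(k\cdot\text{diameter}))$ in any convex body in $\mathbb R^k$ containing a unit ball. We need only the following special case.

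*Fact.* There is an absolute constant $c_0>0$ with the following property. Let $X$ be a measurable subset of a ball in $\mathbb R^k$, with at most half its volume. A hit-and-run step from a uniform point of $X$ leaves $X$ with probability at least $c_0/k$.

**LEMMA 3.7.** *If $K$ is regular, then $\Gamma_K\gtrsim s^{-\tau}H_K$.*

PROOF. We first show that
$$Q_\rho\gtrsim s^{-\tau}\rho^{-\gamma}P_\rho\qquad\text{whenever }0<\rho\le u\text{ and }P_\rho\le1/2.\tag{7}$$
Let $B=B(w,\rho)$, let $T$ be the threshold defining $K$, and put
$$K^\circ=\{y\in\operatorname{int}W:F_{S'}(y)<T\}.$$
Since $S'$ is clean, $L_x\ge\epsilon/8$ on $B\cap W$ for all $x\in S'$. By (T2), each ray from $0$ therefore meets $\{F_{S'}=T\}$ at most once in $B\cap W$. So $K$ and $K^\circ$ agree in $B$ up to a null set.

Fix a direction $v$ that is generic for $S'$, and a chord $I$ of $B$ in that direction with $I\not\subseteq K^\circ$. Let $J$ be the interior of a component of $I\cap K^\circ$. It has an endpoint $y_0\in I\setminus K^\circ$. Put $M=40N^2(Ns)^\tau$. We claim that, for all small enough $\eta$, every $y\in J$ with
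$$|y-y_0|\le\eta|J|\rho^{-\gamma}/M$$
is $\eta$-critical. Certainly $(1-\eta)y\in K$. For the other condition there are two cases.

*Case 1: $y_0\in\partial W$.* Since $|J|\le2\rho$, we have $|y-y_0|\le\eta/3$. The hyperplane supporting $W$ at $y_0$ has distance at least $1$ from the origin. Thus $(1+\eta)y$ lies beyond it.

*Case 2: $y_0\in\operatorname{int}W$.* Here $F_{S'}(y_0)=T$. By (T3),
$$T-F_{S'}(y)\le2(Ns)^\tau\eta/M=\eta/(20N^2).$$
By (1), scaling by $1+\eta$ either leaves $W$ or raises the score by at least $\eta/(16N^2)$. Again $(1+\eta)y\notin K$, which proves the claim.

Let $X_v$ be the set of points of $B\cap K^\circ$ whose chord in direction $v$ is not contained in $K^\circ$. Sum the claim over components, integrate over parallel chords, and let $\eta\to0$. Fatou's lemma and Lemma 3.4 give
$$4\nu_K(B)\ge\rho^{-\gamma}\operatorname{vol}(X_v)/M.$$
By the Fact, the average of $\operatorname{vol}X_v$ over all directions is at least $(c_0/k)\operatorname{vol}(B\cap K)$. Non-generic directions contribute at most $N^{-2}\operatorname{vol}(B\cap K)$ to this average. Hence some generic $v$ has $\operatorname{vol}X_v\ge\frac{c_0}{2k}\operatorname{vol}(B\cap K)$. This proves (7).

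Now let $\rho_0$ be the largest $\rho\le u$ with $P_\rho\ge1/3$, or $0$ if there is none. Since $K$ is not roomy, $\rho_0<u/2$. Inequality (7) applies to all $\rho>\rho_0$.

If $\rho_0>0$, then $P_\rho\ge1/9$ on $[\rho_0,(1+1/k)\rho_0]$, because $\rho^kP_\rho$ is nondecreasing. By (3), the values of $\omega(\rho)\rho^{-\gamma}$ on this interval are at least a quarter of its values on $(0,\rho_0]$. So the part of $H_K$ below $\rho_0$ is at most $36k$ times the part above it. The lemma follows. □

To credit the next generation's gain to the present one, we correct the potential. Put
$$Z=\Phi-\theta\Gamma/4.$$
Let $\Delta=N^7u^2$ if $\gamma>2/3$, and $\Delta=\ell^2$ otherwise.

**PROPOSITION 3.8.** *We have $|Z|\le N^2$, and*
$$\mathcal MZ(w)-Z(w)\le\begin{cases}-\theta(w)\Delta/16&\text{if $w$ is unfit},\\ \ \ 6N^4u^2\,\theta(w)&\text{always}.\end{cases}$$

PROOF. Always $C\le pu^2\le Nu^2$. Lemma 3.3 with $\delta=0$ then gives $\Gamma\le4N^2$, so $|Z|\le N^2$. Lemma 3.3 and the inequality $\mathcal M(\theta\Gamma)\ge\theta\,\mathcal M\Gamma/2$ give
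$$\mathcal MZ-Z\le\theta\big(6N^3C-(\Gamma+\mathcal M\Gamma)/8\big).$$
This proves the second bound. For the first, it suffices to show that at an unfit $w$,
$$\Gamma+\mathcal M\Gamma\ge N^5C\qquad\text{and}\qquad\Gamma+\mathcal M\Gamma\ge\Delta.\tag{8}$$

Lemmas 3.6 and 3.7 give
$$C\le u^\gamma\langle1_{\rm regular}H_K\rangle_w+u^2\langle1_{\rm irregular}\rangle_w\lesssim u^\gamma s^\tau\,\Gamma+s^{-1/2}\mathcal M\Gamma.$$
Taking $A$ large, and then $A'$ large, yields the first half of (8).

For the second half, put $\mu_K=\int_Kq(y-w)\,dy$. Then $\langle\mu_K\rangle_w$ is the probability that the genome changes. We show that it is $\gtrsim1$.

Suppose that $S'$ is clean with probability at least $3/4$. Then with probability at least $1/4$ it is clean and $F_{S'}(w)\le F_S(w)$. On this event, (T1) and (2) give $K_+\supseteq W\cap B(w,\ell)$. If instead $S'$ is clean with probability below $3/4$, Lemma 3.5 gives the same inclusion with probability at least $1/(32N^2)$.

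A step lands in $W\cap B(w,\ell)$ with probability at least $\chi(\ell)/3\gtrsim1$. Given that the first child's step lands in $K_+$, the genome changes with probability at least $1/p$. Therefore $\langle\mu_K\rangle_w\gtrsim1$.

If irregular sets supply at least half of $\langle\mu_K\rangle_w$, Lemma 3.6 gives $\mathcal M\Gamma\gtrsim\sqrt s\,u^2$. For large $A$, this implies $\mathcal M\Gamma\ge N^7u^2\ge\Delta$.

Otherwise $\langle1_{\rm regular}\,\mu_K\rangle_w\gtrsim1$. The definition of $\omega$ gives
$$H_K\ge\mathbf E\big[\sigma^{2-\gamma}(1-|\zeta|^2)1_K(w+\sigma\zeta)\big]\ge\ell^{2-\gamma}\mu_K^2/(4k).$$
The last step uses $\Pr[1-|\zeta|^2<\xi]\le k\xi$ with $\xi=\mu_K/(2k)$. By Lemma 3.7 and the Cauchy–Schwarz inequality,
$$\Gamma\gtrsim s^{-\tau}\ell^{2-\gamma}=s^{-\tau}(u/N^8)^{2/\gamma-1}.$$
For large $A'$, this gives $\Gamma\ge\ell^2$. If $\gamma>2/3$, then $2/\gamma-1<2$, so it also gives $\Gamma\ge N^7u^2$. □

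The proposition controls averages over time. To pass to individual generations, we use the coupling familiar from the zero–two law for Markov chains [Ornstein and Sucheston 1970].

**LEMMA 3.9.** *If $p=1$, then from any initial genome the laws of $w_i$ and $w_{i+1}$ have total variation distance $O(N^4/\sqrt i)$.*

PROOF. Call one minus the total variation distance the *overlap* of two laws. Put $o_1=(4k\Lambda)^{-2}$. By (3) and (4), both $q$ and $q*q$ dominate $o_1\,U_\ell*U_\ell$. So their overlap is at least $o_1$.

Start from any $w$. Let $r_1$ and $r_2$ be the probabilities that the first and second proposed steps, respectively, are not adopted. Then $r_2\ge r_1^2$. The overlap of $w_1$ and $w_2$ is at least $\Pr[w_1=w_2]=r_2$. By comparison with the walk that adopts every step, it is also at least $o_1-2r_1-r_2\ge o_1-3\sqrt{r_2}$. It is therefore at least $o=o_1^2/16$.

Now run two copies of the process in rounds, each round ending at a common genome. With probability $o$, draw that genome from a common part, of mass $o$, of the one-step and two-step laws. A fair coin decides which copy takes one generation to get there and which takes two. With the remaining probability, a fair coin decides whether both take one generation or both take two, and the genome is drawn from the corresponding residual law. Fill in intermediate genomes from their conditional laws. Each copy is then a faithful run of the process.

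The lag between the copies is a simple random walk that moves with probability $o$ in each round. It reaches $1$ within $\lfloor i/2\rfloor$ rounds, except with probability $O((oi)^{-1/2})$. From then on, let the copies move together. Generation $i$ of one copy then equals generation $i+1$ of the other. □

PROOF OF THEOREM 3.2. We first check tameness, with $\alpha=1/\kappa$ and $\gamma=\tau=1$. The function $L_x^\kappa$ vanishes at $0$ and has a polynomial Lipschitz constant. For $X\ge X'\ge0$ with $X>0$,
$$X-X'\le(X^\kappa-X'^\kappa)^{1/\kappa}\qquad\text{and}\qquad X-X'\le(X^\kappa-X'^\kappa)/X^{\kappa-1}.$$
These inequalities give (T1). The growth condition gives (T2). The second part of (T1) gives (T3), with every direction generic.

Take $\delta=0$ and $g_0=u^{-2}$. Summing Proposition 3.8 over any $g_0$ consecutive generations gives
$$\frac1{g_0}\sum_{i=g'}^{g'+g_0-1}\Pr[F(w_i)>\epsilon]\le\frac{16}{\Delta}\Big(\frac{2N^2}{g_0}+6N^4u^2\Big)\le\frac{128}{N^3}\le\frac\epsilon2.\tag{9}$$
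This proves the statement for general $p$.

Now let $p=1$ and $g'\ge g=N^{12}g_0^2$. By Lemma 3.9, the law of each $w_i$ in (9) is within $O(N^{-2})\le\epsilon/2$ of the law of $w_{g'}$. Hence $\Pr[F(w_{g'})>\epsilon]\le\epsilon$. □

The order in which the parameters are chosen matters. The sample size comes first, and the steps and tolerance are then made far smaller than $1/s$. Lemma 3.5 relies on this, and on the independent samples of Definition 2.2. We make no claim about selection based on exact values of $F$.

Also, the growth condition cannot simply be dropped. Consider the loss $\min(1,|\mathbf e|)$ and a constant target drawn uniformly from $[-1,1]^m$. A unit ball covers a superpolynomially small part of this cube. With high probability, polynomially many evaluations all return $1$, so no mutator can succeed.

## 4. EVOLVABILITY UNDER QUASI-NORMS

For $c<1$ and $m\ge2$, the loss $\|\mathbf e\|_c$ has infinite slope where one coordinate of $\mathbf e$ vanishes, even when the loss is large. Its valleys can therefore occur with no sampling error at all. Nevertheless, the same mutator finds the target.

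Call $D$ *well conditioned* if the second-moment matrix of the monomials of degree at most $d$ has least eigenvalue at least $1/b$, for a given polynomial $b$.

**THEOREM 4.1.** *Fix $0<c<1$ and $a\ge c$, and let $L(\mathbf y,\mathbf y+\mathbf e)=\|\mathbf e\|_c^a$.*

1. *For every polynomial pool size, there are parameters and a polynomial $g$ such that, for every target, distribution, and initial genome, wide-scale random noise satisfies $\Pr[\min_{i\le g}F(w_i)\le\epsilon]\ge1-\epsilon$.*
2. *If $c>2/3$, it evolves the class over all distributions, in the sense of Definition 2.3.*
3. *For every $c$, it evolves the class over all well-conditioned distributions.*

The main step is to verify (T3). A steep slope requires a nearby cusp, and a cusp rises on both sides. So a long segment below a given level cannot end very close to one.

**LEMMA 4.2.** *The landscape of Theorem 4.1 is tame, with $\alpha=\gamma=c$ and $\tau=3+36/c$.*

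PROOF. Write $L_x=\Psi(\Sigma_x)$, where
$$\Psi(\xi)=\xi^{a/c},\qquad \Sigma_x(y)=\sum_{i=1}^m|\varphi_{x,i}\cdot y|^c.$$
The vector $\varphi_{x,i}$ lists the monomials of $x$ in the block of output $i$. One monomial is constant, so $1\le|\varphi_{x,i}|\le N$.

The function $\Psi$ is convex, with a polynomial Lipschitz constant on the relevant range. Together with $\big||X|^c-|X'|^c\big|\le|X-X'|^c$, this gives (T1). Homogeneity gives (T2). We may also assume $1/N\le\Psi'(\Sigma_x(y))\le N$ whenever $L_x(y)\ge\epsilon/8$.

Declare a unit vector $v$ generic for $S$ if $|\varphi_{x,i}\cdot v|\ge1/(sN^4)$ for all $x\in S$ and all $i$. A coordinate of a random unit vector has magnitude below $\xi$ with probability at most $\xi\sqrt k$. By a union bound, the non-generic fraction is at most $N^{-2}$.

Let $J=\{y_0+\lambda v:0<\lambda<|J|\}$ be as in (T3). By convexity of $\Psi$,
$$F_S(y_0+\lambda v)-F_S(y_0)\ge G(\lambda):=\sum_j\mu_j\big(|\lambda-\lambda_j|^c-|\lambda_j|^c\big).$$
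Here $j$ ranges over the $sm$ pairs $(x,i)$, and
$$\lambda_j=-\frac{\varphi_{x,i}\cdot y_0}{\varphi_{x,i}\cdot v},\qquad \mu_j=\frac{\Psi'(\Sigma_x(y_0))\,|\varphi_{x,i}\cdot v|^c}{s}.$$
Thus $\mu_j\ge1/(s^2N^5)$ and $\mu:=\sum_j\mu_j\le N^3$.

By hypothesis, $G<0$ on $(0,|J|)$. No $\lambda_j$ is zero, since otherwise $G(\lambda)\ge\mu_j\lambda^c-O(\lambda)>0$ for small $\lambda$. Let $\lambda_*=\min_j|\lambda_j|$.

Put $\beta=c(1-c)/4$. The function $|\lambda\pm1|^c-1$ is at least $-\lambda$ on $[0,1]$, and at least $\lambda^c-2$ on $[1,\infty)$. Hence
$$\int_0^\infty\frac{|\lambda\pm1|^c-1}{\lambda^{1+c+\beta}}\,d\lambda\ge\frac1\beta-\frac2c-\frac2{1-c}=\frac1{2\beta}.$$
We apply this, after rescaling, to each term of $G$. For an upper bound we use $G<0$ on $(0,|J|)$ and $G(\lambda)\le\mu\lambda^c$ elsewhere. The result is
$$\frac{\lambda_*^{-\beta}\min_j\mu_j}{2\beta}\le\int_0^\infty\frac{G(\lambda)}{\lambda^{1+c+\beta}}\,d\lambda\le\frac{\mu|J|^{-\beta}}{\beta}.$$
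So $\lambda_*\ge|J|(Ns)^{-9/\beta}$.

Finally, $|G'(0)|\le c\mu\lambda_*^{c-1}$. For all small $\lambda>0$, it follows that
$$F_S(y_0)-F_S(y_0+\lambda v)\le\mu\lambda_*^{c-1}\lambda\le(Ns)^{3+36/c}|J|^{c-1}\lambda,$$
which is (T3). □

PROOF OF THEOREM 4.1. By Lemma 4.2, Proposition 3.8 applies, with $\Delta\ge\ell^2$.

For part 1, take $\delta=0$ and stop at the first generation with $F\le\epsilon$. Until then, $Z$ falls by at least $\ell^2/16$ per generation in expectation. Since $|Z|\le N^2$, the expected stopping time is at most $32N^2/\ell^2$. Markov's inequality gives the claim with $g=\lceil32N^3/\ell^2\rceil$.

For part 2, we have $\gamma=c>2/3$. Thus (9) and the paragraph following it apply unchanged.

For part 3, let $\epsilon'$ be the desired accuracy, and take $p=1$. The error $\mathbf e$ of a genome $w$ satisfies $\mathbf E|\mathbf e|^2\ge|w|^2/b$, and $|\mathbf e|\le b_1|w|$ for a polynomial $b_1$. So $|\mathbf e|^2\ge|w|^2/(2b)$ with probability at least $1/(2bb_1^2)$. Since $|\mathbf e|\le\|\mathbf e\|_c\le m^{1/c}|\mathbf e|$, there is a polynomial $b_2$ with
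$$|w|^a/b_2\le F(w)\le b_2|w|^a.$$

Set $\delta=(\epsilon'/b_2)^{1/a}$. Apply Proposition 3.8 with this $\delta$, with accuracy $\epsilon=(\delta/2)^a/b_2\le\epsilon'$, and with $N\ge\delta^{-4}$. There are three kinds of genome.

- If $F(w)>\epsilon'$, then $w$ is unfit and $\theta(w)=1$.
- If $\epsilon<F(w)\le\epsilon'$, then $\mathcal MZ(w)\le Z(w)$.
- If $F(w)\le\epsilon$, then $|w|\le\delta/2$, so $\theta(w)\le e^{-\sqrt N/2}$.

Summing over any $g_0=\lceil N^4/\ell^2\rceil$ consecutive generations gives
$$\frac1{g_0}\sum_i\Pr[F(w_i)>\epsilon']\le\frac{16}{\ell^2}\Big(\frac{2N^2}{g_0}+e^{-\sqrt N/2}\Big)\le\frac{\epsilon'}2.$$
As before, Lemma 3.9 then gives $\Pr[F(w_{g'})>\epsilon']\le\epsilon'$ for all $g'\ge N^{12}g_0^2$. □

## REFERENCES

E. Angelino and V. Kanade. 2014. Attribute-efficient evolvability of linear functions. In *Proceedings of ITCS'14*. arXiv:1309.4132.

R. C. Ball, T. M. A. Fink, and N. E. Bowler. 2003. Stochastic annealing. *Phys. Rev. Lett. 91*, 030201.

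G. Dueck and T. Scheuer. 1990. Threshold accepting: A general purpose optimization algorithm appearing superior to simulated annealing. *J. Comput. Phys. 90*, 1, 161–175.

V. Feldman. 2008. Evolvability from learning algorithms. In *Proceedings of STOC'08*. 619–628.

V. Feldman. 2009. Robustness of evolvability. In *Proceedings of COLT'09*.

M. Hardt, T. Ma, and B. Recht. 2018. Gradient descent learns linear dynamical systems. *J. Mach. Learn. Res. 19*, 29, 1–44.

J. C. H. Lee and P. Valiant. 2016. Optimizing star-convex functions. In *Proceedings of FOCS'16*. arXiv:1511.04466.

L. Lovász and S. Vempala. 2006. Hit-and-run from a corner. *SIAM J. Comput. 35*, 4, 985–1005.

R. Nock and F. Nielsen. 2017. Evolving a vector space with any generating set. arXiv:1704.02708.

D. Ornstein and L. Sucheston. 1970. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. *Ann. Math. Statist. 41*, 5, 1631–1639.

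D. Sudholt. 2018. Analysing the robustness of evolutionary algorithms to noise: Refined runtime bounds and an example where noise is beneficial. arXiv:1812.00966.

L. Valiant. 2009. Evolvability. *J. ACM 56*, 1.

P. Valiant. 2014. Evolvability of real functions. *ACM Trans. Comput. Theory 6*, 3, Article 12.

Z. Zhou and X. Jiang. 2026. Blind random search with noisy loss measurements: Averaging, thresholding, and almost sure convergence. arXiv:2609.04636.
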